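# The exact efficiency of one-round consensus regression with one scalar per coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of $S$ sensors estimates a function through a single average consensus. The cheapest standard scheme exchanges one scalar per coefficient, and its efficiency relative to centralized regression vanishes as the signal grows. We find the best efficiency possible at this message length, over all nonlinear encoders and decoders. The setting is asymptotic, with uniform input locations on a torus, Gaussian noise of known variance, consensus tolerance $S^{-2/3}$, and a sufficiently smooth Sobolev class bounded by $A$ noise standard deviations. Efficiency is measured on the worst linear combination of the retained Fourier coefficients. The optimum is a min-max eigenvalue $\kappa(A)$, which tends to $1/e$ as $A\to\infty$. Two scalars per coefficient give efficiency one, and the transition is discontinuous: for $A^2\le(\sqrt5-1)/2$ every length between one and two gives exactly $\kappa(A)$, and for larger $A$ every length below two gives less than $0.644$. The optimal protocol calibrates its regularization without knowing $S$.

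**Index Terms**—distributed regression, average consensus, nonparametric estimation, minimax efficiency, distributed calibration

## I. INTRODUCTION

Networks that monitor a spatial field often have no fusion center and can exchange only short messages. Average consensus suits them, since it needs neither routing nor knowledge of the network size. It is therefore important to know how much statistical information a consensus vector of given length can carry.

Varagnolo, Pillonetto and Schenato [1], [2] expand the unknown function on $E$ kernel eigenfunctions. By replacing the empirical Gram matrix with its expectation, they obtain an estimator that averages only $E$ scalars. In [1] they tune it when the number $S$ of sensors is unknown. Tuning does not remove the main defect of this estimator: because the sensors are placed at random, the signal itself acts as noise. For a signal of $A$ noise standard deviations, the variance can be $1+A^2$ times the centralized one. We ask how much of this loss is forced by the message length.

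*Literature review:* the estimator of [1] is analyzed further in [3]. Its extra variance is familiar from kernel smoothing, where dividing by the empirical design density removes it [4] at the cost of a second set of averages. Full efficiency also follows from aggregating the Gram matrix [2], [5], which has $O(E)$ distinct entries for trigonometric bases [6]. These works study particular statistics and give no converse for general ones. Lower bounds such as [7], [8] constrain the bits that each machine sends to a server, which is a different resource.

Several ingredients below are borrowed. Phase modulation was used for the distributed estimation of a scalar in [9]. Our variational problem is an eigenvalue analogue of Huber's minimum Fisher information problem [10], and its explicit case rests on the bounded normal mean problem [11]. Anticommuting matrices are used as in orthogonal space-time codes [12]. Estimating $S$ from the fluctuations of averages is as in [13].

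*Statement of contributions:* under the assumptions of Sec. II, and for the worst-direction criterion of Sec. III, we prove the following.

- We determine, for every $A$, the optimal efficiency of one consensus on $(1+o(1))E$ scalars. It is never below $1/e$ and tends to $1/e$ as $A\to\infty$. Encoders affine in the measurement achieve only $1/(1+A^2)$.
- Lengthening the message by a small constant factor gains nothing, and efficiency jumps to one at $2E$ scalars. For $A^2\le(\sqrt5-1)/2$ we obtain the whole curve in closed form.
- An explicit protocol attains the optimum and calibrates its regularization from the same consensus vector.

For large $A$ at intermediate lengths, and for the error averaged over the coefficients, we prove upper and lower bounds that do not coincide.

*Organization of the manuscript:* Secs. II and III give the model and the centralized benchmark. Sec. IV states the main results, and Sec. V constructs and calibrates the protocols. Sec. VI gives examples and Sec. VII concludes. The proofs are in the appendix.

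## II. REGRESSION FRAMEWORK

Sensor $i$ holds one pair $(x_i,y_i)$, with
$$y_i=f(x_i)+\nu_i,\qquad i=1,\dots,S .$$
The $x_i$ are uniform on the torus $[0,1)^d$, the $\nu_i$ are centered Gaussian with known variance, and all are independent. We choose units in which this variance is one. Throughout, $\nu$ is a standard Gaussian variable, $g$ is its density, and $\|\cdot\|$ is the $L^2$ norm on the torus.

The functions $\chi_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$, $k\in\mathbb Z^d$, are eigenfunctions of every stationary kernel. Let $f_k=\int\bar\chi_kf$. Let $V$ be the space of real trigonometric polynomials with frequencies $|k|_\infty\le N$, so that $E=\dim V=(2N+1)^d$.

**Assumption 1** For fixed $A,B>0$ and a fixed integer $\beta>3d/2$, the function $f$ belongs to
$$\mathcal F=\Big\{f:\ \|f\|_\infty\le A,\ \ \sum_k|k|^{2\beta}|f_k|^2\le B^2\Big\}.$$
Moreover $N=S^{1/(2\beta+d)+o(1)}$ as $S\to\infty$.

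This is the usual order of $N$, which balances bias and variance. It implies $E\le S^{1/4-c}$ for some $c>0$ and all large $S$.

## III. CENTRALIZED REGRESSION

For an estimator $\hat f\in V$ define
$$\mathcal R_S=S\,\sup_{f\in\mathcal F}\ \sup_{w\in V,\ \|w\|=1}\mathbb E\langle\hat f-f,w\rangle^2. \tag{1}$$
Its *efficiency* is $1/\limsup_S\mathcal R_S$. Constant functions $f$ give a normal mean problem, so efficiency is at most one even with all the data. The value one is attained (Theorem 5).

Efficiency $\kappa$ thus means that the second moment matrix of the $E$ coefficient errors is asymptotically at most $I/(\kappa S)$. This is the centralized accuracy for $\kappa S$ sensors. Regularization is applied afterwards, by shrinking the coefficients (Sec. V-B).

## IV. DISTRIBUTED REGRESSION

### A. One-round protocols

**Definition 2** A protocol of length $m$ consists of a measurable encoder $\Phi(x,y)\in[-1,1]^m$ and a measurable decoder that computes $\hat f$ from
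$$W=\frac1S\sum_{i=1}^S\Phi(x_i,y_i)+\zeta .$$
Both may depend on $S$ and on all the parameters of Assumption 1. The consensus error $\zeta$ is any random vector with $\|\zeta\|_\infty\le S^{-2/3}$, and (1) includes a supremum over it. We write $\operatorname{eff}(\alpha,A)$ for the supremum of the efficiencies of all sequences of protocols with $\limsup m/E\le\alpha$.

**Remark 3** The tolerance is negligible compared with the sampling fluctuations. Some tolerance is needed, since otherwise one scalar could carry many averages in separate blocks of digits. Encoders of polynomial growth in $y$ are implemented by clipping $y$ at $\pm\log N$ and dividing by a power of $\log N$.

Before shrinkage, the estimator of [1] uses the averages of $\bar\chi_k(x_i)y_i$. Since $\operatorname{Var}(w(x)y)=1+\int w^2f^2-\langle w,f\rangle^2$, its efficiency is $1/(1+A^2)$.

### B. The optimal efficiency

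For $\psi:\mathbb R\to\mathbb R^r$ put $a(t)=\mathbb E\psi(t+\nu)$ and
$$D_t(\psi)=|a'(t)|^2=|\mathbb E\,\nu\psi(t+\nu)|^2,\qquad \Sigma_t(\psi)=\mathbb E|\psi(t+\nu)|^2 .$$
For a probability measure $\rho$ define
$$\Lambda(\rho)=\sup_{\psi\ne0}\frac{\int D_t(\psi)\,\rho(dt)}{\int\Sigma_t(\psi)\,\rho(dt)},\qquad \kappa(A)=\inf_{\operatorname{supp}\rho\subset[-A,A]}\Lambda(\rho). \tag{2}$$
The supremum does not depend on $r$. Let $A_0>0$ be given by $A_0^2=(\sqrt5-1)/2$.

**Proposition 4**

(a) The infimum in (2) is attained by a measure with finitely many atoms $t_1,\dots,t_L$, where $L\ge2$. If $\rho_j$ are their masses, there is a nonzero function
$$\psi^\star(y)=\frac{\sum_jv_j\,(y-t_j)\,\rho_j\,g(y-t_j)}{\sum_j\rho_j\,g(y-t_j)},\qquad v_j\in\mathbb R^r, \tag{3}$$
such that $D_t(\psi^\star)\ge\kappa(A)\Sigma_t(\psi^\star)$ for all $|t|\le A$.

(b) $\kappa(A)$ is nonincreasing, and $\kappa(A)\to1/e$ as $A\to\infty$.

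(c) If $A\le A_0$, one can take $L=2$, and
$$\kappa(A)=1-A^2e^{-A^2/2}\,\mathbb E\operatorname{sech}(A\nu). \tag{4}$$
Moreover $\kappa(A_0)<0.644$.

**Theorem 5** Let Assumption 1 hold, and let $L$ be as in Proposition 4.

(i) For $1\le\alpha<L/(L-1)$,
$$\operatorname{eff}(\alpha,A)=\kappa(A).$$
In particular, when $A\le A_0$ this holds for all $1\le\alpha<2$.

(ii) $\operatorname{eff}(\alpha,A)=0$ for $\alpha<1$, and $\operatorname{eff}(\alpha,A)=1$ for $\alpha\ge2$.

(iii) If $A\ge A_0$, then $\operatorname{eff}(\alpha,A)<0.644$ for every $\alpha<2$. For every $A$ and every $\alpha\ge3/2$, $\operatorname{eff}(\alpha,A)\ge2-\sqrt2$.

(iv) If the encoder must be affine in the clipped measurement, the optimal efficiency is $1/(1+A^2)$ for all $1\le\alpha<2$.

The quantities involved can be read as follows.

- The variable $t$ is the local level of $f$. The decoder can estimate it accurately, but a sensor does not know it when it encodes.
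- $D_t$ measures how the transmitted value responds to a small change of level.
- $\Sigma_t$ is an uncentered second moment, because the number of sensors in a small region fluctuates too.
- $\rho$ is a least favorable distribution of levels. At each level, an accurate protocol needs an $E$-dimensional space of informative combinations of its messages. When $\alpha<L/(L-1)$, the $L$ spaces belonging to the atoms of $\rho$ must intersect. One combination then has to serve all these levels, and (2) limits it.

### C. The average error

A converse of nearly the same size holds for the error averaged over the coefficients. The additional hypothesis below prevents shrinkage alone from reducing that error.

**Theorem 6** Let Assumption 1 hold with $N^{2\beta+d}=o(S)$, and let $P_V$ be the projection on $V$. Every sequence of protocols with $\limsup m/E\le1$ satisfies
$$\liminf_{S\to\infty}\ \frac SE\,\sup_{f\in\mathcal F,\ \zeta}\mathbb E\|\hat f-P_Vf\|^2\ \ge\ \frac{1+\sqrt2}{1+1/(\sqrt2A)} .$$

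By Theorem 5, the value $1/\kappa(A)\le e$ is achievable. As $A\to\infty$, the optimal factor for this loss therefore lies between $2.41$ and $2.72$.

## V. ENCODING AND AUTOTUNING PROCEDURES

### A. Construction of the protocols

**Definition 7** A *local code* of rate $\ell/n$ and variance $v$ is a pair of smooth maps $\Psi:\mathbb R\to\mathbb C^{\ell\times n}$ and $G:[-A,A]\to\mathbb C^{n\times\ell}$ with two properties. First, $\Psi$ and its derivatives have polynomial growth. Second, $Y_t=G(t)\Psi(t+\nu)$ satisfies
$$\mathbb E[\nu Y_t]=I,\qquad\mathbb E[Y_tY_t^*]\preceq vI\qquad(|t|\le A). \tag{5}$$

We use four codes.

1. *Counting code* (rate $2$, $v=1$). Take $\Psi(y)=(y,1)^T$ and $G(t)=(1,-t)$.

2. *Phase code* (rate $1$, $v=e$). Take $\Psi(y)=e^{\mathrm iy}$ and $G(t)=-\mathrm i\,e^{1/2-\mathrm it}$.

3. *Optimal code* (rate $1$, $v=1/\kappa(A)$). Take anticommuting Hermitian matrices $\Gamma_1,\dots,\Gamma_r$ with $\Gamma_j^2=I$, for instance tensor products of Pauli matrices. For $z\in\mathbb R^r$, the matrix $\Gamma(z)=\sum z_j\Gamma_j$ satisfies $\Gamma(z)^2=|z|^2I$. With $a(t)=\mathbb E\psi^\star(t+\nu)$, put
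$$\Psi(y)=\Gamma(\psi^\star(y)),\qquad G(t)=\Gamma(a'(t))/|a'(t)|^2 .$$
Then $\mathbb E[\nu Y_t]=I$ and $\mathbb E[Y_tY_t^*]=\big(\Sigma_t(\psi^\star)/D_t(\psi^\star)\big)I$.

4. *Quadratic code* (rate $3/2$, $1/v=2-\sqrt2$). With $b=2^{-1/4}$, let $\Psi$ have rows $(1,0)$, $(y,b)$ and $(y^2-1,2by)$. Let $G$ have rows $(-t,1,0)$ and $(t^2,-2t,1)/(2b)$. Then
$$Y_t=\begin{pmatrix}\nu&b\\(\nu^2-1)/(2b)&\nu\end{pmatrix},\qquad\mathbb E[Y_tY_t^*]=(1+2^{-1/2})I .$$

A code is applied to $n$ frequency bands at once. Put $M=\lceil N/\log N\rceil$, $Q=\lfloor N/n\rfloor$ and $q=(Q,0,\dots,0)$. Define
$$\mathcal B=\{k:\ |k|_\infty\le N,\ M<k_1<Q-M\},\qquad c(x)=\big(\bar\chi_{jq}(x)\big)_{j=0}^{n-1}.$$
The bands are the sets $\pm(\mathcal B+jq)$, $0\le j<n$. Let $\mathcal G$ be the set of the remaining frequencies of $V$. Let $\mathcal B^+$ and $\mathcal G^+$ be the $M$-neighborhoods of $\mathcal B$ and $\mathcal G$ in the sup norm. The $2n$ sets $\pm(\mathcal B^++jq)$ are disjoint, and $|\mathcal G^+|=o(E)$. Finally, $\Pi_M$ is the projection on the frequencies $|k|_\infty\le M$, and $\mathbb E_S$ is the average over the sensors.

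---

**Algorithm 1** One-round regression with a local code

1. (distributed step) Run one consensus on $\bar\chi_k(x_i)\Psi(y_i)c(x_i)$ for $k\in\mathcal B^+$, together with $\bar\chi_k(x_i)y_i$ and $\bar\chi_k(x_i)$ for $k\in\mathcal G^+$.
2. (local step) Let $\tilde f$ be $\sum_{|k|_\infty\le M}\mathbb E_S[\bar\chi_ky]\,\chi_k$, clipped to $[-A,A]$. Put $\tilde G=\Pi_M(G\circ\tilde f)$ and $\bar\Psi(t)=\mathbb E\Psi(t+\nu)$.
3. (local step) For $k\in\mathcal B$ compute
$$(\hat f_{k+jq})_{j=0}^{n-1}=\mathbb E_S[\bar\chi_k\tilde G\,\Psi(y)\,c]+\int\bar\chi_k\big(\tilde fI-\tilde G\,\bar\Psi(\tilde f)\big)c .$$
For $k\in\mathcal G$ compute
$$\hat f_k=\mathbb E_S[\bar\chi_k(y-\Pi_M\tilde f)]+\int\bar\chi_k\Pi_M\tilde f .$$
Complete the coefficients by conjugate symmetry.

---

The averages in step 3 are linear combinations of those in step 1, because $\tilde G$ and $\Pi_M\tilde f$ have degree at most $M$. Real parts of $\tilde f$ and $\hat f$ are taken if the consensus error breaks conjugate symmetry. The algorithm does not use $S$.

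**Proposition 8** Under Assumption 1, Algorithm 1 has length $(\ell/n+o(1))E$ and satisfies $\limsup\mathcal R_S\le v$.

### B. Calibration of the regularization parameter

Let $\lambda_k=\lambda_{-k}>0$ be the kernel eigenvalues and $\gamma>0$ the regularization parameter. As in [1], a guess $S_g$ of the sample size gives the shrinkage weights
$$\omega_k(S_g)=\frac{\lambda_k}{\lambda_k+\gamma/S_g}\quad(|k|_\infty\le N),\qquad\omega_k(S_g)=0\quad\text{otherwise}.$$
Let $1/\hat S$ be the mean of $|\mathbb E_S\bar\chi_k|^2$ over $0<|k|_\infty\le M$. These averages are already part of the consensus vector.

**Corollary 9** Under Assumption 1, let $\hat\omega_k=\omega_k(\hat S/v)$ and $\omega_k=\omega_k(S/v)$. Uniformly over $f\in\mathcal F$ and $\zeta$,
$$\mathbb E\Big\|\sum_k\hat\omega_k\hat f_k\chi_k-f\Big\|^2\le(1+o(1))\sum_k(1-\omega_k)^2|f_k|^2+\frac vS\sum_k\omega_k^2+o(E/S).$$

The leading terms are the risk of the same regularized estimator applied to coefficients having the centralized accuracy of $S/v$ sensors. For the optimal code, $S/v=\kappa(A)S\ge S/e$.

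## VI. EXAMPLES

Theorem 5 gives the following efficiencies in the limit $A\to\infty$.

| Scalars per coefficient | Affine encoders | All encoders |
|---|---|---|
| $\alpha<1$ | $0$ | $0$ |
| $\alpha=1$ | $0$ | $1/e$ |
| $3/2\le\alpha<2$ | $0$ | between $0.585$ and $0.644$ |
| $\alpha\ge2$ | $1$ | $1$ |

For $A=10$, the statistics of [1] have efficiency $1/101$. The phase code is more than $37$ times as efficient at asymptotically the same length. Apart from $o(E)$ auxiliary scalars, each sensor sends only $\exp(\mathrm i(y_i-2\pi k\cdot x_i))$ for $k$ in a half-space.

For $A=A_0$, the statistics of [1] have efficiency about $0.618$, and no protocol with $\alpha<2$ reaches $0.644$. At this signal level they are nearly optimal.

## VII. CONCLUSIONS

In the model considered, one consensus with one scalar per coefficient retains, in the worst direction, exactly the fraction $\kappa(A)$ of the centralized information. This fraction tends to $1/e$ for strong signals. The unbounded loss of the standard estimator is therefore caused by its affine encoding, while a constant loss is unavoidable at every length below two scalars per coefficient.

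The exact curve for $A>A_0$ and $L/(L-1)\le\alpha<2$ remains open, as does the exact constant in Theorem 6. Non-Gaussian noise and unknown input distributions are not treated here.

## APPENDIX

Below, $C$ denotes constants that do not depend on $S$.

**Proof of Proposition 4.**

*(a)* Let $\rho$ be supported in $[-A,A]$ and put $p=\rho*g$. Then $\Lambda(\rho)$ is the squared norm of the operator $K:L^2(p)\to L^2(\rho)$, $\psi\mapsto a'$. Since $p(y)\ge g(|y|+A)$, the functional $\psi\mapsto a'(t)$ is bounded on $L^2(p)$, locally uniformly in $t$. Thus $K$ is Hilbert–Schmidt, and the supremum in (2) may be restricted to $C_c^\infty$. Each ratio is then weakly continuous in $\rho$. Hence $\Lambda$ is lower semicontinuous and has a minimizer, which we fix and call $\rho$. Write $\kappa=\kappa(A)$, which is positive by the first line of (b) below.

Let $\kappa'<\kappa$. The functions $t\mapsto D_t(\psi)-\kappa'\Sigma_t(\psi)$, with $\psi\in C_c^\infty(\mathbb R;\mathbb R^r)$ and $r$ arbitrary, form a convex cone in $C[-A,A]$, since concatenating components adds them. Suppose this cone contains no strictly positive function. The Hahn–Banach theorem then gives a probability measure $\rho'$ on $[-A,A]$ under which every member has nonpositive integral. So $\Lambda(\rho')\le\kappa'$, a contradiction.

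Hence there are $\kappa_j\uparrow\kappa$ and vector-valued $\psi_j$, of unit norm in $L^2(p)$, such that $D_t(\psi_j)\ge\kappa_j\Sigma_t(\psi_j)$ on $[-A,A]$. The top eigenspace $Z$ of $K^*K$ has finite dimension $r$ and is separated from the rest of the spectrum. Since $\|K\psi_j\|^2\to\kappa$, the distance from $\psi_j$ to its componentwise projection on $Z$ tends to zero. That projection takes values in a space of dimension at most $r$. After isometries of the target and passage to a subsequence, it converges to some $\psi^\star\in Z^r$ of unit norm.

Then $D_t(\psi_j)\to D_t(\psi^\star)$, and $|\psi_j|\to|\psi^\star|$ almost everywhere along a further subsequence. By Fatou's lemma,
$$\Delta(t):=D_t(\psi^\star)-\kappa\Sigma_t(\psi^\star)\ge0\qquad(|t|\le A).$$
Also $\int\Delta\,d\rho=0$, so $\rho$ is supported on the zeros of $\Delta$.

The eigenvalue equation reads
$$\kappa\psi^\star(y)=\int a'(t)(y-t)\frac{g(y-t)}{p(y)}\,\rho(dt). \tag{6}$$
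Thus $\psi^\star$ has linear growth and $\Delta$ is real analytic on $\mathbb R$. As $y\to\infty$, the probability measure in (6) concentrates at $t^+=\max\operatorname{supp}\rho$. So $\psi^\star(y)/y\to a'(t^+)/\kappa$, and this limit is nonzero because $\Delta(t^+)\ge0$. By dominated convergence, as $t\to\infty$, $\Sigma_t(\psi^\star)/t^2$ has a positive limit while $D_t(\psi^\star)/t^2\to0$. Hence $\Delta\not\equiv0$, the support of $\rho$ is finite, and (6) gives (3).

Finally, a point mass has $\Lambda=1$, whereas (7) below shows that $\kappa<1$. Thus $L\ge2$.

*(b)* The function $\psi=(\cos y,\sin y)$ has $D_t=1/e$ and $\Sigma_t=1$, so $\kappa(A)\ge1/e$. Monotonicity is clear.

Take $\rho=\mathcal N(0,s^2)$ and put $b=s^2/(1+s^2)$. Conditional expectation maps the $j$th orthonormal Hermite polynomial of $p$ to $b^{j/2}$ times that of $\rho$. Differentiating gives
$$\Lambda(\rho)=\max_{j\ge1}\frac{jb^j}{s^2}\le\frac1{e\,s^2\log(1+s^{-2})},$$
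and the last bound tends to $1/e$ as $s\to\infty$.

It remains to truncate $\rho$, with $s$ fixed. Let $\rho_A$ be its restriction to $[-A,A]$, $A\ge1$, and let $p_A=\rho_A*g$. Normalization does not affect $\Lambda$. Between Lebesgue $L^2$ spaces, the operator $K$ has kernel
$$k_A(t,y)=\rho_A(t)^{1/2}(y-t)g(y-t)\,p_A(y)^{-1/2},$$
which converges pointwise to $k_\infty$. The integral $\int k_A^2\,dt$ is the mean of $(y-t)^2g(y-t)$ when $t$ has the law $\mathcal N(by,b)$ conditioned on $[-A,A]$.

For $y,z\ge0$, that law gives probability at most $Ce^{-z^2/2}$ to $\{t>by+z\}$. Indeed, the probability is zero if $by\ge A$, and otherwise the conditioning event contains $[by-1,by]$. Taking $z=(1-b)y/2$ and using symmetry gives $\int k_A^2\,dt\le Ce^{-y^2/C}$, uniformly in $A$. The $L^2$ norms of the $k_A$ therefore converge to that of $k_\infty$. Together with pointwise convergence, this gives $k_A\to k_\infty$ in $L^2$. Hence $\Lambda(\rho_A)\to\Lambda(\rho)$.

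*(c)* For any $A>0$, let $\rho$ be uniform on $\{\pm A\}$, so that $p(y)=e^{-A^2/2}g(y)\cosh(Ay)$. By symmetry $KK^*$ has eigenvectors $(1,\pm1)$. Using $\int y\tanh(Ay)\,p=A$, we find the eigenvalues
$$\begin{aligned}\Lambda_1&=\int(y-A\tanh Ay)^2p=1-A^2e^{-A^2/2}\,\mathbb E\operatorname{sech}(A\nu),\\ \Lambda_2&=\int(y\tanh Ay-A)^2p=1-e^{-A^2/2}\,\mathbb E[\nu^2\operatorname{sech}(A\nu)].\end{aligned} \tag{7}$$
The density proportional to $g(z)\operatorname{sech}(Az)$ has Fisher information at most $1+A^2$. By the Cramér–Rao inequality its variance is at least $1/(1+A^2)$, which is at least $A^2$ when $A\le A_0$. In that case $\Lambda_2\le\Lambda_1$, so $\kappa(A)\le\Lambda_1$.

Conversely, take $\psi(y)=y-A\tanh(Ay)$. By Stein's identity, the estimator $A\tanh(Ay)$ of a normal mean $t$ has quadratic risk $1-2a'(t)+\Sigma_t(\psi)$. Casella and Strawderman [11] proved that, for $A\le1.05$, this risk is maximal over $[-A,A]$ at the endpoints. There it equals the Bayes risk $1-\Lambda_1$. Therefore
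$$D_t(\psi)/\Sigma_t(\psi)\ge2a'(t)-\Sigma_t(\psi)\ge\Lambda_1\qquad(|t|\le A),$$
which proves (4). Since $\operatorname{sech}z\ge e^{-z^2/2}$,
$$\kappa(A_0)\le1-A_0^2e^{-A_0^2/2}(1+A_0^2)^{-1/2}<0.644 .\qquad\blacksquare$$

**Proof of Proposition 8.** The length is at most $2\ell|\mathcal B^+|+4|\mathcal G^+|=(\ell/n+o(1))E$. The probability that any measurement is clipped is smaller than every power of $S$, and all estimates have polynomially bounded moments. We may therefore ignore clipping.

*Error decomposition.* Write a unit vector $w\in V$ as
$$w=w_{\mathcal G}+2\operatorname{Re}(u^*c),\qquad u=\sum_{k\in\mathcal B}(w_{k+jq})_j\,\chi_k .$$
Then $\|w_{\mathcal G}\|^2+2\|u\|^2=1$, and both functions have sup norm at most $C\sqrt E$. Apart from the consensus error in step 3,
$$\begin{aligned}\langle\hat f-f,w\rangle={}&(\mathbb E_S-\mathbb E)\big[w_{\mathcal G}(y-\Pi_M\tilde f)+2\operatorname{Re}\,u^*\tilde G\Psi(y)c\big]\\&+2\operatorname{Re}\int u^*\big\{\tilde G(\bar\Psi(f)-\bar\Psi(\tilde f))-(f-\tilde f)I\big\}c,\end{aligned} \tag{8}$$
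where $\mathbb E$ holds $\tilde f$ fixed.

Let $\epsilon$ be the sum of $M^{-\beta}$ and the Euclidean distance between the consensus vector, with its scaling undone, and the mean of the transmitted vector. The eighth-moment norm of $\epsilon$ is at most $S^{o(1)}\sqrt{E/S}$, and $\|\tilde f-f\|\le C\epsilon$. Smooth functions map bounded subsets of $H^\beta\cap L^\infty$ to bounded subsets of $H^\beta$, by Moser's estimate [14, Ch. 13]. Hence
$$\|\tilde G-\Pi_M(G\circ f)\|+\|\tilde G-G\circ f\|\le C\epsilon .$$

By (5), $G\bar\Psi'=I$. Taylor's formula then bounds the second line of (8) by $C\sqrt E\epsilon^2$. In the first line, replace $\tilde G$ by $\Pi_M(G\circ f)$ and $\Pi_M\tilde f$ by $\Pi_Mf$. By Parseval's identity and Cauchy–Schwarz, this also costs at most $C\sqrt E\epsilon^2$. The consensus error contributes at most $(1+\sqrt E\epsilon)\sqrt E\,S^{-2/3+o(1)}$.

These bounds hold for all $w$ simultaneously. Since $E\le S^{1/4}$, they are $o(S^{-1/2})$ in fourth-moment norm. Up to a remainder of this size, $\hat f-P_Vf$ is therefore a centered average of independent terms.

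*Variance.* Because $\beta>d/2$, the projections $\Pi_M$ converge uniformly on bounded subsets of $H^\beta$. The function being averaged in direction $w$ is thus within $o(1)$, in mean square, of
$$h=\nu w+2\operatorname{Re}(u^*Rc),\qquad R(x,\nu)=Y_{f(x)}-\nu I .$$
By (5), $\mathbb E_\nu[\nu R]=0$ and $\mathbb E_\nu[RR^*]\preceq(v-1)I$. In particular, the two terms of $h$ are orthogonal.

The class $\mathcal F$ is uniformly Lipschitz. The Fejér mean $R_M$ of degree $M$ of $R(\cdot,\nu)$ therefore approximates it uniformly, with error $o(1)$ times a polynomial in $|\nu|$. The functions $(u^*R_M)_jc_j$ and their conjugates have spectra in the disjoint sets $\mp(\mathcal B^++jq)$. Consequently
$$\|2\operatorname{Re}(u^*R_Mc)\|^2=2\int|u^*R_M|^2 .$$
It follows that $\mathbb Eh^2\le1+2(v-1)\|u\|^2+o(1)\le v+o(1)$, uniformly in $f$ and $w$. $\blacksquare$

The converses require some notation. Given an encoder, let $H=\operatorname{span}\{1,\Phi_1,\dots,\Phi_m\}$, modulo null functions. For $h\in H$ let $F_h(t)=\mathbb E_\nu h(\cdot,t+\nu)$, a function on the torus, and put
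$$D_t(h)=\|F_h'(t)\|^2,\qquad\Sigma_t(h)=\mathbb E\,h(x,t+\nu)^2 .$$
Define the information operator $J_t$ on $V$ by
$$\langle w,J_tw\rangle=\sup_{h\in H\setminus\{0\}}\frac{\langle w,F_h'(t)\rangle^2}{\Sigma_t(h)} .$$
Its eigenvalues are the squared singular values of the map $h\mapsto P_VF_h'(t)$ on $(H,\Sigma_t)$. They are therefore bounded, in decreasing order, by the eigenvalues $\vartheta_1(t)\ge\vartheta_2(t)\ge\cdots$ of $D_t$ relative to $\Sigma_t$, padded with zeros.

**Lemma 10** Let $m=O(E)$, and fix $|t|<A$ and $T>0$. Let $U\subset V$ be a subspace of dimension $j$, possibly depending on $S$. Assume either that $j=1$, or that $U=V$ and $N^{2\beta+d}=o(S)$. Then, uniformly over protocols,
$$\frac Sj\sup_{f,\zeta}\mathbb E\|P_U(\hat f-f)\|^2\ge\frac1j\operatorname{tr}\big(T^{-2}I+P_UJ_t|_U\big)^{-1}-o(1).$$

*Proof.* Let $(w_i)$ be an orthonormal basis of $U$. Use the prior $f=t+\delta$, where $\delta=S^{-1/2}\sum\theta_iw_i$ and $\theta\sim\mathcal N(0,T^2I)$. With probability $1-o(1)$,
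$$\|\delta\|_\infty\le\bar\delta:=\sqrt{E/S}\,\log S\qquad\text{and}\qquad f\in\mathcal F. \tag{9}$$
For $j=1$, the first bound follows from $\|w_1\|_\infty\le\sqrt E$. For $U=V$, it follows from the Salem–Zygmund bound $O(\sqrt{E\log N})$ on the maximum of a standard Gaussian trigonometric polynomial [15]. Membership in $\mathcal F$ follows because the expected squared Sobolev seminorm is $O(jN^{2\beta}/S)=o(1)$.

*Gaussian approximation.* Take $\zeta$ to be an independent $\mathcal N(0,\eta^2I)$ vector with $\eta=S^{-2/3}/\log S$, replaced by zero if it exceeds the tolerance. This exception has probability $o(1)$.

Zhai [16, Thm. 1.1] proved the following for independent, identically distributed, centered vectors in $\mathbb R^m$ of norm at most $b$. Their sum divided by $\sqrt S$ is within quadratic Wasserstein distance $5\sqrt m\,b(1+\log S)/\sqrt S$ of the Gaussian with the same covariance. Apply this with $b=2\sqrt m$, and add the Gaussian perturbation to both coupled vectors. Given $f$, the law of $W$ is then within total variation $Cm\log S/(S\eta)+o(1)=o(1)$ of
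$$\mathcal N(\mathbb E_f\Phi,\ \Omega_f/S),\qquad\Omega_f=\operatorname{Cov}_f\Phi+S\eta^2I .$$

*Linearization.* Suppose (9) holds. Let $z^T\Omega_tz=1$ and $h=z\cdot(\Phi-\mathbb E_t\Phi)$. Then $\mathbb E_th^2\le1$ and $|h|\le2\sqrt m/(\sqrt S\eta)\le\sqrt S$. The likelihood ratio of one observation, $\mathcal L=\exp(\delta(x)\nu-\delta(x)^2/2)$, satisfies
$$\|\mathcal L-1\|_4\le C\bar\delta,\qquad\|\mathcal L-1-\delta\nu\|_2\le C\bar\delta^2 .$$
Since $\|h^2\|_{4/3}\le S^{1/4}$, Hölder's inequality gives
$$|\mathbb E_fh-\mathbb E_t[h\delta\nu]|\le C\bar\delta^2,\qquad|z^T\Omega_fz-1|\le C\bar\delta S^{1/4}.$$
By Pinsker's inequality for Gaussians, the law of $W$ may be replaced by
$$\mathcal N\big(\mathbb E_t\Phi+\mathbb E_t[\Phi\delta\nu],\ \Omega_t/S\big) \tag{10}$$
at a further total variation cost of $C(\sqrt m\,\bar\delta S^{1/4}+\sqrt S\,\bar\delta^2)=o(1)$.

*Bayes bound.* Model (10) is linear and Gaussian in $\theta$, and its information matrix is at most $P_UJ_t|_U$. The posterior is Gaussian, with marginal variances $s_i\le T^2$ whose sum is at least the trace in the statement.

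Truncate each squared error at $KT^2$ and average over the $j$ coordinates. This loss is bounded, so the preceding approximations change its mean by $o(1)$. In (10), each truncated term is minimized by the posterior mean. Its expectation is at least $s_i-T^2/K$, because $(z-KT^2)_+\le z^2/(4KT^2)$. Letting $K\to\infty$ after $S\to\infty$ proves the claim. $\blacksquare$

**Proof of Theorem 5.** Proposition 8 and codes 1, 3 and 4 give the lower bounds on efficiency in (i)–(iii). The statistics of [1] give the lower bound in (iv).

For the converses, we claim that every $\rho$ with $L$ atoms in $[-A,A]$ satisfies
$$(L-1)\alpha<L\quad\Longrightarrow\quad\operatorname{eff}(\alpha,A)\le\Lambda(\rho). \tag{11}$$
The entries of the $L\times L$ matrix $KK^*$ are continuous in the positions of the atoms. We may therefore assume that the atoms lie in $(-A,A)$.

Suppose that the smallest eigenvalue of $J_t$ exceeds $\Lambda(\rho)$ at every atom $t$. Each atom then has an $E$-dimensional subspace $H_t\subset H$ whose nonzero elements satisfy $D_t(h)>\Lambda(\rho)\Sigma_t(h)$. For large $S$,
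$$\dim\bigcap_tH_t\ge LE-(L-1)(m+1)>0 .$$
A nonzero $h$ in the intersection satisfies $\int D_t(h)\,d\rho>\Lambda(\rho)\int\Sigma_t(h)\,d\rho$. Applying (2) to $h(x,\cdot)$ and integrating over $x$ gives the opposite inequality.

Thus, for each large $S$, some atom $t$ and some unit $w\in V$ satisfy $\langle w,J_tw\rangle\le\Lambda(\rho)$. Lemma 10 with $U=\mathbb Rw$ gives $\liminf\mathcal R_S\ge(T^{-2}+\Lambda(\rho))^{-1}$. Letting $T\to\infty$ proves (11).

Apply (11) to the minimizer of Proposition 4 for (i), to a point mass for the upper bound one in (ii), and to the uniform measure on $\{\pm A_0\}$ for (iii). If $\alpha<1$, then $J_0$ is singular for large $S$, and Lemma 10 gives $\liminf\mathcal R_S\ge T^2$ for every $T$.

For (iv), every $h\in H$ has the form $h_0(x)+h_1(x)y$, with $y$ clipped. Uniformly in $h$,
$$D_t(h)\le\|h_1\|^2,\qquad\Sigma_t(h)+\Sigma_{-t}(h)\ge2(1+t^2-o(1))\|h_1\|^2 .$$
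The intersection argument at the levels $\pm t$ bounds the efficiency by $1/(1+t^2)$ when $\alpha<2$. Let $t\uparrow A$. $\blacksquare$

**Proof of Theorem 6.** Pass to a subsequence along which the normalized risk tends to its lower limit $r$. We may assume $r\le3$. Fix a small $\delta>0$ and a maximal grid $t_1<\dots<t_n$ of spacing $\delta$ in $(-A,A)$. Put $K=\delta^{-3/2}$ and $T^{-2}=\delta/K$.

*A common subspace.* At each grid point, Lemma 10 gives
$$\sum_{i\le E}(T^{-2}+\vartheta_i(t))^{-1}\le(r+o(1))E .$$
Let $H_t$ be spanned by the eigenvectors with $i\le E$ and $\vartheta_i(t)\ge1/K$. At most $7E/K$ indices are excluded. The trace of $\Sigma_t$ relative to $D_t$ on $H_t$ is at most $(1+\delta)(r+o(1))E$. The same bound holds on $H'=\bigcap_jH_{t_j}$, and
$$\dim H'\ge(1-C\delta^{1/2}-o(1))E .$$

*An inequality for one function.* For nonzero $h\in H'$ write $F=F_h$, and put
$$b_t=\frac{\Sigma_t(h)}{D_t(h)},\qquad z_t=\frac{\langle F(t),F'(t)\rangle}{D_t(h)} .$$
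The Hermite expansion gives $\Sigma_t(h)=\sum_{i\ge0}\|F^{(i)}(t)\|^2/i!$. Hence
$$|z_t|\le b_t/2,\qquad\frac{\|F\|\,\|F''\|}{\|F'\|^2}\le\frac{b_t-1}{\sqrt2}.$$
Differentiation gives $z'=1+\langle F,OF''\rangle/\|F'\|^2$, where $O$ is the reflection in the hyperplane orthogonal to $F'$.

Normalize $\|F'(t_j)\|=1$ and write $b=b_{t_j}\le K$. Then $\|F^{(i)}(t_j)\|\le\sqrt{b\,i!}$. By their Taylor series, $F$, $F'$ and $F''$ vary by at most $C\delta\sqrt b\le C\delta^{1/4}$ on $[t_j,t_{j+1}]$. On this interval, therefore, $z'\ge1-(b-1)/\sqrt2-C\delta^{1/4}b$. Integrating yields
$$(1+C\delta^{1/4})\,b_{t_j}\ge1+\sqrt2-\frac{\sqrt2}{\delta}(z_{t_{j+1}}-z_{t_j}). \tag{12}$$

*Summation.* Sum (12) over a basis of $H'$ that is orthogonal for both $D_{t_j}$ and $D_{t_{j+1}}$. The sums of $b_t$ and $z_t$ are traces of quadratic forms relative to $D_t$, so they do not depend on the basis. When we average over $j$, the last term telescopes, and its two boundary values are controlled by $|z_t|\le b_t/2$. Divide by $E$, let $S\to\infty$, and then let $\delta\to0$. The result is
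$$r\ge1+\sqrt2-\frac{\sqrt2\,r}{2A},$$
which is the claim. $\blacksquare$

**Proof of Corollary 9.** Put $\xi=S/\hat S$. Without consensus error, orthogonality of the $\chi_k$ gives $\mathbb E\xi=1$ and $\operatorname{Var}\xi\le2/((2M+1)^d-1)$. The consensus error is $o(S^{-1/2})$ per coordinate, so $\mathbb E(\xi-1)^2\to0$ in all cases.

By the proof of Proposition 8, $\hat f-P_Vf$ is a centered average with covariance at most $(v+o(1))I/S$, plus a remainder that is $o(S^{-1/2})$ in fourth-moment norm. This gives the stated bound for the deterministic weights $\omega_k$. The Fourier coefficients of each averaged term have bounded fourth moments, so it also gives $\mathbb E\|\hat f-P_Vf\|^4=O(E^2/S^2)$.

Finally, $|\hat\omega_k-\omega_k|\le\min\{1,(1-\omega_k)|\xi-1|\}$. Replacing $\omega_k$ by $\hat\omega_k$ therefore changes the estimate by at most
$$|\xi-1|\Big(\sum_k(1-\omega_k)^2|f_k|^2\Big)^{1/2}+\min\{1,|\xi-1|\}\,\|\hat f-P_Vf\| .$$
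By Cauchy–Schwarz, this change is absorbed by the error terms of the statement. $\blacksquare$

## REFERENCES

[1] D. Varagnolo, G. Pillonetto, and L. Schenato, "Auto-tuning procedures for distributed nonparametric regression algorithms," in *European Control Conference*, 2015.

[2] D. Varagnolo, G. Pillonetto, and L. Schenato, "Distributed parametric and nonparametric regression with on-line performance bounds computation," *Automatica*, vol. 48, no. 10, pp. 2468–2481, 2012.

[3] G. Pillonetto, L. Schenato, and D. Varagnolo, "Distributed multi-agent Gaussian regression via finite-dimensional approximations," *IEEE Trans. Pattern Analysis and Machine Intelligence*, 2019. arXiv:1708.00194.

[4] M. C. Jones, S. J. Davies, and B. U. Park, "Versions of kernel-type regression estimators," *J. American Statistical Association*, vol. 89, 1994.

[5] Z. Alsulaimawi, "One-shot federated ridge regression: Exact recovery via sufficient statistic aggregation," arXiv:2601.08216, 2026.

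[6] F. Viset, A. Kullberg, F. Wesel, and A. Solin, "Exploiting Hankel–Toeplitz structures for fast computation of kernel precision matrices," arXiv:2408.02346, 2024.

[7] Y. Zhu and J. Lafferty, "Distributed nonparametric regression under communication constraints," arXiv:1803.01302, 2018.

[8] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890, 2019.

[9] C. Tepedelenlioğlu and A. B. Narasimhamurthy, "Universal distributed estimation over multiple access channels with constant modulus signaling," *IEEE Trans. Signal Processing*, vol. 58, 2010.

[10] P. J. Huber, "Robust estimation of a location parameter," *Annals of Mathematical Statistics*, vol. 35, 1964.

[11] G. Casella and W. E. Strawderman, "Estimating a bounded normal mean," *Annals of Statistics*, vol. 9, pp. 870–878, 1981.

[12] V. Tarokh, H. Jafarkhani, and A. R. Calderbank, "Space-time block codes from orthogonal designs," *IEEE Trans. Information Theory*, vol. 45, 1999.

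[13] D. Varagnolo, G. Pillonetto, and L. Schenato, "Distributed cardinality estimation in anonymous networks," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[14] M. E. Taylor, *Partial Differential Equations III: Nonlinear Equations*. Springer, 1996.

[15] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

[16] A. Zhai, "A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate," *Probability Theory and Related Fields*, vol. 170, 2018. arXiv:1602.05565.
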